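# Self-Tuning Regulation of Monotone Wiener Systems with Gaussian Noise: The log n log log n Law

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A Wiener system is identified and regulated at the same time. Its linear part is an unknown, possibly unstable, minimum-phase ARMAX plant with unit delay and Gaussian noise. Its nonlinearity is an unknown strictly monotone function whose output is measured exactly. A single regulator, which only compares outputs with one another and with the set point, stabilizes every such system. Its regret after $n$ steps is almost surely $(\kappa\sigma^2+o(1))\log n\log\log n$, where $\sigma^2$ is the noise variance and $\kappa$ is an explicit constant of the linear part. A matching lower bound holds for every regulator, even one that knows the linear part, for almost every member of a family of small smooth perturbations of any given characteristic. The results are asymptotic, and the regulator is not computationally efficient.**

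*Keywords*— **Wiener system, nonparametric estimation, closed-loop identification, self-tuning regulator, regret, normal scores**

## I. Introduction

Nonparametric identification of Wiener systems is well developed for open-loop experiments. Greblicki [8] observed that, for a stable linear part and Gaussian signals, the inverse of the nonlinear characteristic is proportional to a regression function. He recovered it at the rate $n^{-1/3}$ and weighed this against the parametric rate. For later developments, see Pawlak, Hasiewicz and Wachel [19], as well as Greblicki and Pawlak [9].

The inverse characteristic is what a regulator needs in order to see the internal signal. This suggests an operational form of the comparison in [8]: how much control performance is lost because the characteristic has no known parametric form? Feedback, however, removes the premises of the open-loop theory. The internal signal need not be Gaussian, and its distribution depends on the errors of the estimate. If the plant is unstable, the signal can escape to a region where the characteristic has never been observed.

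For linear systems the corresponding question is classical. The self-tuning regulator was introduced by Åström and Wittenmark [1]. Lai [12], Lai and Wei [13], and Guo [10] established logarithm laws, in which the regret grows like $\log n$ with a constant counting the unknown parameters. Recent work treats an unknown input gain, see Liu [15], and nonlinearly parameterized plants, see Li [14].

For Wiener systems, Pajunen [18] studied parametric adaptive control, and Chen [4] regulation by stochastic approximation. The closest work known to us is that of Mhammedi *et al.* [17]. They learn a near-optimal linear-quadratic controller through an unknown invertible observation map by regressing inputs on outputs, as in [8]. Their setting is multivariable, but it requires a stable plant, a known class of bounded capacity containing the inverse, and many independent trajectories. We know of no earlier result giving the optimal regret for a nonparametric characteristic, or stabilizing an unknown unstable plant through an arbitrary unknown monotone one.

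In this paper we solve both problems for minimum-phase ARMAX plants with unit delay and Gaussian noise, observed exactly through a strictly monotone function. The function need not be continuous, and its growth is unrestricted. No orders, parameter bounds, gain sign or stabilizing controller are given. We construct one regulator whose regret $R_n$ satisfies

$$\frac{R_n}{\log n\,\log\log n}\to\kappa\sigma^2\quad\text{almost surely}$$

for all these systems. We also show that no regulator does better, in an almost-everywhere sense over small smooth perturbations of the characteristic. For the plant $V_n=aV_{n-1}+bU_n+Z_n$, the constant is $\kappa=a^2$. Thus an entire unknown function costs as much as $\kappa\log\log n$ unknown parameters do in the classical law.

Several ideas are borrowed. The order $\log\log n/n$ of the integrated squared error of Gaussian sample quantiles goes back to de Wet and Venter [6]; see also Bobkov and Ledoux [2]. Our choice of the input is a form of the defensive forecasting of Vovk, Takemura and Shafer [21], and is related to the scheme of Horstein [11]. Probing with very large inputs is used by Chen and Hazan [5], and zooming of a known quantizer by Brockett and Liberzon [3]. The lower bound is Bayesian, as in [12], and has the almost-everywhere form familiar from Rissanen [20].

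## II. Regulation Problem

Let $q$ be the backward shift. For $n=1,2,\ldots$, the system is

$$A(q)V_n=B(q)U_n+C(q)Z_n+d,\qquad Y_n=m(V_n).\tag{1}$$

Values with nonpositive indices are arbitrary fixed numbers. Only the output $Y_n$ is measured. A *regulator* chooses $U_n$ as a Borel function of $Y_1,\ldots,Y_{n-1}$ and of random numbers independent of the noise. The unit delay is thus included in the indexing of the input. Throughout the paper we assume the following.

- **(A1)** $A,B,C$ are real polynomials, $A(0)=C(0)=1$, and neither $B$ nor $C$ has a zero in the closed unit disc.
- **(A2)** $Z_1,Z_2,\ldots$ are independent $N(0,\sigma^2)$ variables, $\sigma>0$.
- **(A3)** $m:\mathbb R\to\mathbb R$ is strictly monotone, and the set point is $y^*=m(v^*)$ for some $v^*$.

The zeros of $A$ are unrestricted. The regulator constructed below knows only $y^*$. The *regret* is

$$R_n=\sum_{t=1}^nD_t^2,\qquad D_t=V_t-v^*-Z_t.\tag{2}$$

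Since $E\sum_{t\le n}(V_t-v^*)^2=n\sigma^2+ER_n$, it measures the excess over minimum variance. A regulator knowing the whole system achieves $R_n=0$. Define

$$1-\frac{A(q)}{C(q)}=\sum_{i\ge1}p_iq^i,\qquad \frac{B(q)}{C(q)}=\sum_{i\ge0}\beta_iq^i,\qquad \kappa=\sum_{i\ge1}p_i^2.\tag{3}$$

As noted in [8], the scale of the internal signal cannot be identified. Neither $R_n/\sigma^2$ nor $\kappa$ depends on it. Replacing $V$ by $\pm(V-v^*)/\sigma$, **we assume in all proofs that $m$ is increasing, $v^*=0$ and $\sigma=1$.** We write $b=B(0)$.

We collect a few consequences of (1). For some $\rho<1$, the coefficients $p_i,\beta_i$ are $O(\rho^i)$, and

$$D_t=\sum_{i=1}^{t-1}p_iV_{t-i}+\sum_{i=0}^{t-1}\beta_iU_{t-i}+d_t,\tag{4}$$

where $d_t=d/C(1)+O(\rho^t)$ is nonrandom. Inverting $B$ gives

$$|U_t|\le K\Big(1+\sum_{i=0}^{t-1}\rho^i(|V_{t-i}|+|Z_{t-i}|)\Big).\tag{5}$$

Let $k_0=b,k_1,\ldots$ be the impulse response of $B/A$. There is a nonrandom $K_0\ge1/|b|$ such that, for $i\ge1$,

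$$|k_{i-1}|\le K_0^i,\qquad \Big|V_{t+i}-\sum_{h=1}^ik_{i-h}U_{t+h}\Big|\le K_0^iM,\tag{6}$$

whenever $M\ge1$ bounds $|V_s|,|U_s|$ for $1\le s\le t$ and $|Z_s|$ for $1\le s\le t+i$. It is well known that

$$\max_{s\le t}|Z_s|-\sqrt{2\log t}\to0\quad\text{almost surely}.\tag{7}$$

Let $\mathcal F_t$ be generated by $Z_1,\ldots,Z_t$ and all random numbers of the regulator. Given $\mathcal F_{t-1}$, the variable $V_t$ is $N(D_t,1)$. In particular, ties among outputs have probability zero. For adapted $\zeta_t\in[0,1]$, the martingale strong law gives, almost surely,

$$\sum_{t\le n}\zeta_t=(1+o(1))\sum_{t\le n}E[\zeta_t|\mathcal F_{t-1}]+O(1).\tag{8}$$

We denote the standard normal density and distribution function by $\phi$ and $\Phi$, and put

$$\lambda_n=\log\log n,\qquad \Lambda_n=\lambda_n\log n,\qquad (p*e)_t=\sum_{i=1}^{t-1}p_ie_{t-i}.$$

Asymptotic relations between random variables hold almost surely. The letter $K$ denotes a finite number that may depend on the system and on the sample path. It does not depend on time, nor on the stages and players introduced next.

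## III. The Regulator

### A. Stages

The regulator keeps a *gauge* $G_t$, which will turn out to bound all signals. Call $Y_t$ a *record* if it is greater than all earlier outputs or smaller than all of them. Put $G_0=1$. Put $G_t=\max(G_{t-1},|U_t|)$ if $Y_t$ is not a record, and $G_t=\ell\max(G_{t-1},|U_t|)$ if it is. Here $\ell$ is the order of the current stage, defined below.

For each integer $\ell\ge2$, Lemma 1 in the Appendix constructs a *calibration of order $\ell$* and a number $\Gamma(\ell)$. Started after time $t$, the calibration ends at a time $t'\le t+\Gamma(\ell)$. It returns a sign $\chi$ and a scale $H$ with

$$\ell^3G_t\le H\le G_{t'}\le\Gamma(\ell)G_t.\tag{9}$$

Its purpose is to find the sign of $b$ and to make the last $3\ell+1$ values of $V$ close to $|b|Hw_i$, where

$$(w_1,\ldots,w_{3\ell+1})=(-1,\,-1+1/\ell,\,\ldots,\,1-1/\ell,\,1,\,0,\ldots,0).$$

The corresponding outputs are called *marks*. They serve as a ruler against which later outputs are read.

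Fix nondecreasing integers $\ell_j\ge2$ tending to infinity so slowly that $\Gamma(\ell_j)\le\log j$ for large $j$. Stage $j$ has order $\ell_j$ and occupies the instants $t_j<t\le t_{j+1}$, with $t_1=0$. It consists of three parts.

1. A calibration of order $\ell_j$, which returns $\chi_j$ and $H_j$.
2. $\lceil j^{1/2}\rceil$ *cycles*. Each consists of $\ell_j$ regulation steps followed by a *pulse*, i.e., an input drawn uniformly from $[-H_j/2,H_j/2]$ with a fresh random number.
3. Regulation steps only.

The stage ends at the first instant $t$ after its calibration at which either $Y_t$ is a record or $\log t\ge(H_j/\ell_j)^2$. We call the latter condition the *deadline*.

### B. Estimates of the internal signal

A *decoder* produces estimates $\hat V_t$ of $V_t$. Its error is $e_t=\hat V_t-V_t$. A *table* attaches values to finitely many instants. To read it at time $t$, take the largest of the tabulated outputs observed up to time $t$ that do not exceed $Y_t$, and return the value attached to it. Return $0$ if there is none. We use three countable families of decoders.

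a) *Table decoders.* Given a stage $j$ and a finite list of pairs $(i,x)$, with distinct positive integers $i$ and rational $x$, read the table that attaches $xH_j$ to the instant $t_j+i$.

b) *Ruler decoders.* Given a rational $c>0$, return $0$ during calibrations. In the rest of stage $j$, read the table that attaches $cH_jw_i$ to the marks of that stage.

c) *Normal-score decoders.* For $n\ge100$, let $u_n=\lambda_n^{1/2}(\log n)/n$. Let $\bar F_n$ be the empirical distribution function of $Y_1,\ldots,Y_n$, clipped to $[u_n,1-u_n]$. Estimate the inverse characteristic by

$$\mu_n(y)=\Phi^{-1}(\bar F_n(y))-\Phi^{-1}(\bar F_n(y^*)).\tag{10}$$

Given a rational $\varepsilon\in(0,1)$, put $n_k=\lceil100(1+\varepsilon)^k\rceil$. Return $\mu_{n_k}(Y_t)$ for $n_k<t\le n_{k+1}$, and $0$ for $t\le n_0$.

### C. Regulation step

A *model* consists of a rational $\hat d$ and polynomials $\hat A,\hat B,\hat C$ with rational coefficients, where $\hat A(0)=\hat C(0)=1$ and $\hat B(0)\ne0$. Define $\hat p_i,\hat\beta_i$ as in (3). A model and a decoder give the forecast

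$$\hat D_t(u)=\sum_{i=1}^{t-1}(\hat p_i\hat V_{t-i}+\hat\beta_iU_{t-i})+\hat\beta_0u+\hat d.$$

We write $\hat D_t=\hat D_t(U_t)$. Call the model *$\delta$-accurate* if

$$\sum_i|\hat p_i-p_i|+\sum_i|\hat\beta_i-\beta_i|+|\hat d-d/C(1)|\le\delta.$$

In that case, by (4),

$$|\hat D_t-D_t-(p*e)_t|\le\delta\max\Big(1,\max_{s<t}|\hat V_s|,\max_{s\le t}|U_s|\Big)+K\rho^t.\tag{11}$$

A *staking rule* $s(x)$ is of one of two kinds. The *linear rule* is $\phi(0)x/2$ clipped to $[-1/2,1/2]$. A *threshold rule* is

$$s(x)=\gamma\operatorname{sign}(x)\min\{1,(|x|/r_t-2)_+\}.$$

Here $\gamma\in(0,1/2]$ and $r>0$ are rational, and either $r_t=r$ always, or $r_t=rH_j$ in stage $j$.

A *player* consists of a decoder, a model, a staking rule and a first stage. It is *active* in stage $j$ if its first stage has been reached and $\operatorname{sign}\hat B(0)=\chi_j$.

A player is described by a finite list of integers. Use a prefix-free binary code in which an entry $i$ takes $O(\log(2+|i|))$ bits, and let $L$ be the length of the description. Then $\sum2^{-L}\le1$. Since $C$ has no zeros in the closed disc, $(p_i)$ and $(\beta_i)$ are locally Lipschitz functions of the coefficients, in the norm of absolute summability. Hence some $\delta$-accurate model takes only $O(\log(1/\delta))$ bits.

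Every player starts with the capital $W_0=2^{-L}$. At a regulation step, $U_t$ is the smallest root $u$ of

$$\sum_{\text{active players}}W_{t-1}\,s(\hat D_t(u))=0.\tag{12}$$

The root exists because the left side is continuous and monotone, with limits of opposite signs at $\pm\infty$. Each active player then stakes $s_t=s(\hat D_t)$ on $S_t=\operatorname{sign}(Y_t-y^*)$, and

$$W_t=W_{t-1}(1+s_tS_t).$$

For inactive players, and at all other instants, $s_t=0$.

By (12) the total capital never changes. A player with good forecasts would become rich if $D_t$ were often far from zero, so this cannot happen. Lemma 2 in the Appendix makes the statement precise. It holds for all players at once, so in the proofs we may choose a player after seeing the whole sample path. We always take $\gamma$ as that lemma requires, and the first stage equal to $1$ unless stated otherwise.

## IV. Stability of the Closed Loop

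*Theorem 1:* Let (A1)–(A3) hold and let the regulator of Section III be used. Then, almost surely,

$$\max_{t\le n}(|V_t|+|U_t|)=O\big((\log n)^{1/2}(\log\lambda_n)^3\big).\tag{13}$$

Moreover, there is a random set $\mathcal E$, containing all instants other than regulation steps, such that

$$\#\{t\in\mathcal E:t\le n\}=O(\lambda_n^2),\qquad\sum_{t\in\mathcal E,\,t\le n}(V_t^2+\log t)=o(\Lambda_n),\tag{14}$$

$$D_t=o(\sqrt{\log t})\quad\text{as }t\to\infty,\ t\notin\mathcal E.\tag{15}$$

*Proof:* **Step 1. Calibrations eventually succeed.** Let $M_t$ be the largest of $1$ and $|V_s|,|U_s|$, $1\le s\le t$. By (4), $|Z_s|\le KM_t$ for $s\le t$. By (7), therefore, $\sqrt{\log t}\le KM_t$, and $|Z_s|\le KM_t$ even for $s\le2t$. Using (4) again, we get $M_t\le K\max(M_{t-1},|U_t|)$.

If $Y_t$ is not a record, then $M_t=\max(M_{t-1},|U_t|)$, so $\max(1,M_t/G_t)$ does not increase. At a record in stage $j$,

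$$M_t/G_t\le(K/\ell_j)\max(1,M_{t-1}/G_{t-1}).$$

Every stage is finite, so eventually $K/\ell_j\le1/2$. There are infinitely many records: indeed $P(|V_t|>x|\mathcal F_{t-1})\ge P(|Z_1|>x)$ for every $x$, so $V$ is unbounded by (8). Hence $M_t\le G_t$ for large $t$.

Since $t_j\ge j-1$ and $\Gamma(\ell_j)\le\log j$, the hypotheses of Lemma 1 hold in all late stages. From now on $j$ is large. In particular, $\chi_j=\operatorname{sign}b$. A player with a sufficiently accurate model is thus active from its first stage on, apart from a fixed finite set of instants, which is absorbed in the constants of Lemma 2.

By (9), $\sqrt{\log t_j}\le KH_j/\ell_j^3$. The deadline is therefore later than $t_j^2$, whereas the cycles end by $t_j+j$. Also, by (7) and the deadline,

$$|Z_t|\le KH_j/\ell_j\quad\text{for }t\le t_{j+1}.\tag{16}$$

**Step 2. The signal stays within the ruler.** Let $t$ be an instant of stage $j$ after the calibration. No record has occurred between the calibration and $t$. By Lemma 1, (5) and (16), $|V_s|+|U_s|\le KH_j$ for $s<t$. By (4), $|U_t|\le K(H_j+|D_t|)$.

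Fix a rational $\eta>0$. Take the player with a $\delta$-accurate model, a ruler decoder with $|c-|b||\le\delta$, and the threshold $r_t=\eta H_j$. By Lemma 1, the greatest and the smallest outputs before $t$ are marks, and

$$|e_s|\le K(\delta+1/\ell_j)H_j$$

for all $s<t$ from the last $\ell_j$ instants of the calibration on. Earlier errors are at most $KH_j$. Hence, by (11),

$$|\hat D_t-D_t|\le K(\delta+o(1))H_j+K\delta|D_t|.$$

For small $\delta$ and large $j$, this is at most $\max(r_t,|D_t|/4)$. By Lemma 2a), only finitely many regulation steps have $|D_t|\ge4\eta H_j$. Since $\eta$ is arbitrary, (16) gives $V_t=o(H_j)$ at regulation steps.

A pulse at time $t$ is preceded by $\ell_j$ such steps. By (5), $|U_{t-i}|\le o(H_j)+K\rho^{\ell_j-i}H_j$ for $1\le i\le\ell_j$. Then (4) and (16) give $V_t=bU_t+o(H_j)$.

Thus no record follows the calibration in a late stage. The stage lasts until its deadline, and all signals up to $t_{j+1}$ are at most $KH_j$. By (9), $G_{t_{j+1}}\le H_j\log j$, and so

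$$8H_j\le H_{j+1}\le H_j\log^2(j+1).$$

Since $\log t_j\ge(H_{j-1}/\ell_{j-1})^2$ and $\ell_j\le\log j$, for $t$ in stage $j$ we obtain

$$\sqrt{\log t}\le H_j\le(\log j)^3\sqrt{\log t},\qquad j\le K\lambda_t.\tag{17}$$

This proves (13).

**Step 3. Pulses refine the ruler.** Divide $[-|b|H_j/4,|b|H_j/4]$ into $N=\lceil j^{1/4}\rceil$ equal cells. At a pulse, $V_t-bU_t$ is determined by the past and $Z_t$. Given these, $U_t$ is uniform. If $|V_t-bU_t|\le|b|H_j/4$, each cell has conditional probability $1/(2N)$ of containing $V_t$.

The probability that all pulses of stage $j$ take place and satisfy this inequality, while some cell is missed, is therefore at most $N\exp(-j^{1/2}/(2N))$. This is summable. By Step 2, the pulses of every late stage hit every cell.

Take the player with first stage $j$, a $1/j$-accurate model and the threshold $r_t=H_j/\lceil j^{1/5}\rceil\ge1$. Let its table attach to each pulse of stage $j$ the value of $V_t$, rounded to a multiple of $H_j/j$. Then $L=O(j^{1/2}\log j)$. Its errors are at most $KH_j$ until the cycles end, and at most $KH_jj^{-1/4}$ in the rest of the stage. By (11), $|\hat D_t-D_t|\le r_t$ at all but $O(j^{1/2}\log j)$ regulation steps of the stage. By Lemma 2a) with $n=t_{j+1}$, only $O(j^{1/2}\log j)$ of them have $|D_t|\ge4r_t$.

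Let $\mathcal E$ consist of these steps, all calibrations and pulses, and the finitely many early stages. Then (15) follows from (17). For $n$ in stage $j$, the count in (14) is $O(j^{3/2}\log j)$. As the scales grow at least geometrically, the sum in (14) is at most

$$Kj^{1/2}(\log j)H_j^2\le Kj^{1/2}(\log j)^7\log n.$$

Since $j\le K\lambda_n$, (14) follows. ■

## V. Growth of the Regret

*Theorem 2:* Under the conditions of Theorem 1, almost surely,

$$\limsup_{n\to\infty}\frac{R_n}{\log n\,\log\log n}\le\kappa\sigma^2.\tag{18}$$

Moreover, uniformly for $v$ in bounded sets,

$$\mu_n(m(v))=\pm(v-v^*)/\sigma+O\big(\sqrt{(\log n)/n}\big),$$

with the plus sign for increasing $m$ and the minus sign for decreasing $m$.

*Proof:* The estimate (10) is accurate only if the internal signal is nearly Gaussian. We first secure this with a table decoder.

**Step 1. A rough bound.** For large $n$, all of $|V_t|,|U_t|,|D_t|$, $t\le n$, are at most $\log n$. Divide the line into cells of length $\delta=n^{-1/3}$. Consider a cell $I$ meeting $[-\log n,\log n]$, and the cell $I^-$ just below it.

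At an instant with $|D_t|\le\log n$, the conditional probability of $V_t\in I^-$ is at least half that of $V_t\in I$. Let $N_t$ count the visits to $I$ at such instants. Then

$$(3/2)^{N_t}\,1\{I^-\text{ not visited up to time }t\}$$

is a supermartingale. The probability of $\log^2n$ such visits before the first visit to $I^-$ is thus at most $(2/3)^{\log^2n}$. This is summable over the cells and over $n$.

Tabulate, to within $\delta$, the value $V_t$ at each $t\le n$ that is the first visit to its cell or precedes the first visit to the cell below. For large $n$, the table has $O(n^{1/3}\log^3n)$ entries. At every other $t\le n$, an earlier tabulated value of $V$ lies in $[V_t-2\delta,V_t]$. Hence $|e_t|\le3\delta$ for all $t\le n$.

With a $1/n$-accurate model, $L=O(n^{1/3}\log^4n)$ and $|\hat D_t-D_t|\le K(\delta+\rho^t)$. Fix a small $\eta$. Lemma 2a) shows that $O(L)$ regulation steps have $|D_t|\ge4\eta$. Lemma 2b) bounds the contribution of the other regulation steps by $O(n\delta^2+L)$. No term of $R_n$ exceeds $\log^2n$. Together with (14), this gives

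$$R_n=O(n^{1/3}\log^6n)=O(n^{0.35}).\tag{19}$$

Lemma 3 now applies, and its part b) is the second assertion of the theorem.

**Step 2. Errors of the normal-score decoder.** Fix a rational $\varepsilon\in(0,1)$. Let $e_t$ be the error of decoder c), and let $\xi_t=(p*e)_t$. We show that, for every $\eta>0$,

$$\limsup_n\frac1{\Lambda_n}\sum_{t\le n}\xi_t^2\le(1+\varepsilon)\kappa,\qquad\sum_{t\le n}\xi_t^2\,1\{|\xi_t|>\eta\}=o(\Lambda_n).\tag{20}$$

Call $t>n_0$ *calm* if $|D_t|\le1/\log t$. This is an $\mathcal F_{t-1}$-measurable property. Put

$$\tilde e_t=e_t\,1\{t\text{ calm},\ |V_t|\le2\sqrt{\log t},\ |e_t|\le1\}.$$

At calm instants, $|V_t|\le\sqrt{2\log t}+o(1)$ by (7), so $e_t\to0$ along them by Lemma 3a). Hence $\tilde e_t\to0$, and $\tilde e_t=e_t$ at all late calm instants.

By (19), only $O(n^{0.4})$ instants up to $n$ are not calm, so $\sum t^{-0.45}$ converges over them. Since $P(|Z_t|>\sqrt{\log t})\le t^{-1/2}$, (8) shows that $|Z_t|\le\sqrt{\log t}$ at all but finitely many of them. If such an instant is outside $\mathcal E$, then $|V_t|\le(1+o(1))\sqrt{\log t}$ by (15), and $e_t^2\le t^{-1/2+o(1)}$ by Lemma 3b). On $\mathcal E$ we use $|e_t|\le|V_t|+o(1)$ and (14). Altogether,

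$$\sum_{t\le n}(e_t-\tilde e_t)^2=o(\Lambda_n).$$

Since $\sum|p_i|<\infty$ and $(p*\tilde e)_t\to0$, this proves the second part of (20). It also reduces the first part to the same statement for $p*\tilde e$.

At a calm instant, $\phi(v-D_t)\le(1+o(1))\phi(v)$ for $|v|\le2\sqrt{\log t}$. In the notation of Lemma 3, for $n_k<t\le n_{k+1}$,

$$E[\tilde e_t^2|\mathcal F_{t-1}]\le(1+o(1))\|f_{n_k}\|_2^2,\qquad E[|\tilde e_t|\,|\mathcal F_{t-1}]\le K\|f_{n_k}\|_1.$$

We have $n_{k+1}-n_k\sim\varepsilon n_k$. The number of blocks up to $n$ is asymptotic to $\log n/\log(1+\varepsilon)$, and $\varepsilon/\log(1+\varepsilon)<1+\varepsilon$. Lemma 3c) and (8) therefore give, for large $n$,

$$\sum_{t\le n}\tilde e_t^2\le(1+\varepsilon)\Lambda_n,\qquad\sum_{t\le n}\big(E[|\tilde e_t|\,|\mathcal F_{t-1}]\big)^2=o(\Lambda_n).$$

By (8) and the Cauchy–Schwarz inequality, $\sum_{t\le n}|\tilde e_t\tilde e_{t-i}|=o(\Lambda_n)$ for each $i\ge1$. Expanding the square proves the first part of (20) with $p$ cut off after $h$ terms. The omitted part of $p*\tilde e$ has sum of squares at most $2\Lambda_n(\sum_{i>h}|p_i|)^2$. Letting $h\to\infty$ completes the proof of (20).

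**Step 3. Large terms of the regret.** Fix a small rational $\eta$. Let $D_n^*$ be the maximum of $|D_t|$ over $t\le n$, $t\notin\mathcal E$. By (15), $D_n^*=o(\sqrt{\log n})$.

For each $r=2^i\eta\le D_n^*$, $i\ge0$, take the player with the decoder of Step 2, a $(\log n)^{-2}$-accurate model and the constant threshold $r$. Here $L=O(\lambda_n)$, and the right side of (11) is at most $K(1/\log n+\rho^t)$. By Lemma 2a),

$$\#\{t\le n,\ t\notin\mathcal E:|D_t|\ge4r\}\le K_\eta\big(\lambda_n+\#\{t\le n:|\xi_t|>r/2\}\big).$$

Multiplying by $64r^2$, summing over $r$, and using (20), we get

$$\sum_{t\le n,\,t\notin\mathcal E}D_t^2\,1\{|D_t|\ge4\eta\}\le K_\eta\Big(\lambda_n(D_n^*)^2+\sum_{t\le n}\xi_t^2\,1\{|\xi_t|>\eta/2\}\Big)=o(\Lambda_n).\tag{21}$$

**Step 4. Small terms.** Take the same decoder, a $1/n$-accurate model and the linear rule. Then $L=O(\log n)$, and $\sum_{t\le n}(\hat D_t-D_t-\xi_t)^2=O(1)$ by (11).

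Let $T$ be the set in Lemma 2b). By (7), (14), (20) and (21), the instants up to $n$ outside $T$ number $o(\Lambda_n)$ and contribute $o(\Lambda_n)$ to $R_n$. Lemma 2b) and (20) now yield

$$\limsup_n R_n/\Lambda_n\le(1+\eta)(1+\varepsilon)\kappa.$$

Letting $\eta,\varepsilon\to0$, we obtain (18). ■

In particular, $n^{-1}\sum_{t\le n}(V_t-v^*)^2\to\sigma^2$. By (5), the average input power is bounded.

## VI. Lower Bound

The next theorem shows that the factor $\log\log n$ comes from ignorance of the characteristic alone. It persists for a known linear part and for smooth characteristics.

*Theorem 3:* Fix a system satisfying (A1)–(A3) with characteristic $m_0$, an integer $r\ge1$, and $\varepsilon_0>0$. There is a probability measure $\Pi$ on increasing $C^\infty$ diffeomorphisms $\psi$ of $\mathbb R$ with the following properties.

a) $\psi(v^*)=v^*$, and $\psi(x)-x$ and its first $r$ derivatives are bounded by $\varepsilon_0$.

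b) For every regulator, which may depend on the fixed system and on $\Pi$, and for $\Pi$-almost every $\psi$, the system with characteristic $m=m_0\circ\psi^{-1}$ satisfies

$$\liminf_{n\to\infty}\frac{R_n}{\log n\,\log\log n}\ge\kappa\sigma^2\quad\text{almost surely}.$$

*Proof:* We may assume that $\kappa>0$.

**Step 1. The perturbations.** Let $i\ge2$ and $1\le k\le i^2$. Take the function equal to

$$i^{-1/2}\sin\frac{\pi k(s-i^2)}{2i}$$

on $[i^2,i^2+2i]$ and to zero elsewhere. Let $u_{ik}$ be its convolution with $i^2\omega(i^2s)$, where $\omega$ is a fixed smooth probability density supported in $[-1,1]$. The supports for different $i$ are disjoint. For $\nu=(i,k,\pm)$, put

$$g_\nu(x)=\Big(\frac{|x|}{\phi(x)}\Big)^{1/2}u_{ik}(x^2/2)\,1\{\pm x>0\},\qquad J_\nu=\frac{i^2+\pi^2k^2}{2}.$$

Let $g=\sum c_\nu g_\nu$ be a finite sum involving only $i\ge i_0$, and let $|c|$ be the Euclidean norm. Then, uniformly in $c$ as $i_0\to\infty$,

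$$\int g^2\phi=(1+o(1))|c|^2,\qquad\int g'^2\phi\le(1+o(1))\sum J_\nu c_\nu^2.\tag{22}$$

It suffices to check this for one $i$ and one sign. With $u=\sum_kc_ku_{ik}$, the substitution $s=x^2/2$ gives

$$\int g^2\phi=\int u^2,$$

$$\int g'^2\phi=\int2s\Big(u'+\frac u2+\frac u{4s}\Big)^2ds=(1+o(1))\,2i^2\int\Big(u'^2+\frac{u^2}4\Big).$$

Before smoothing, the squared $L^2$ norms of $u$ and $u'$ are $|c|^2$ and $\sum c_k^2(\pi k/2i)^2$. Smoothing increases neither of them, and moves $u$ in $L^2$ by at most $i^{-2}(\pi i/2)|c|$. This proves (22).

Each derivative of $g_\nu$ of a fixed order is $O(e^{i^2})$. Let the $\theta_\nu$ be independent and uniform on $[-c_0e^{-2i^2},c_0e^{-2i^2}]$, and let $\Pi$ be the law of

$$\psi(x)=x+\sum_\nu\theta_\nu g_\nu(x).$$

For small $c_0$, property a) holds and $\psi'\ge1/2$. Uniformly in $\theta$, both $\psi'(x)$ and $\phi(\psi(x))\psi'(x)/\phi(x)$ tend to $1$ as $|x|\to\infty$. Below, $\theta$ is independent of the noise and of the random numbers of the regulator.

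**Step 2. The posterior distribution.** Fix $\varepsilon\in(0,1/5)$, and let $n=n_k$, $n'=n_{k-1}$, with $n_k$ as in Section III. Call $\nu$ *relevant* if

$$\lambda_n\le i\le(\log n)^{1/2}/\lambda_n.$$

The number of relevant indices is $n^{o(1)}$. So are the bounds on $g_\nu,g_\nu',g_\nu''$ and the reciprocal lengths of the intervals for $\theta_\nu$. For each sign, the sum of $1/J_\nu$ at a given $i$ is asymptotic to $1/i$. Hence, over the relevant indices,

$$\sum1/J_\nu\sim\lambda_n,\qquad\min J_\nu\to\infty.\tag{23}$$

Put $X_t=m_0^{-1}(Y_t)=\psi^{-1}(V_t)$. Let $\mathcal H_n$ be generated by $X_1,\ldots,X_n$, the random numbers of the regulator and the irrelevant $\theta_\nu$. Given $\mathcal H_n$, the inputs $U_1,\ldots,U_n$ are fixed. The vector $\vartheta$ of relevant coordinates then has, on its box, a density proportional to $e^{-\Psi}$, where

$$\Psi=\sum_{t\le n}\Big[\tfrac12(\psi(X_t)-D_t)^2-\log\psi'(X_t)\Big]$$

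and $D_t$ is given by (4) with $V_s=\psi(X_s)$. Adding $c$ to $\vartheta$ adds $g=\sum c_\nu g_\nu$ to $\psi$, and adds $(p*g)_t=\sum_{i<t}p_ig(X_{t-i})$ to $D_t$.

Let $\Omega_n\in\mathcal H_n$ be the event that, for all $c$,

$$c^T\nabla^2\Psi\,c\le(1+\varepsilon)\,n\sum J_\nu c_\nu^2\quad\text{throughout the box},\tag{24}$$

$$\sum_{n'<t\le n}(p*g)_t^2\ge(1-\varepsilon)\kappa(n-n')|c|^2.\tag{25}$$

We claim that almost surely, for large $k$, the inequality $R_n\le n^{1/2}$ implies $\Omega_n$. The left side of (24) equals

$$\sum_{t\le n}\Big[(g(X_t)-(p*g)_t)^2+\frac{g'(X_t)^2}{\psi'(X_t)^2}\Big]\le K\sum_{t\le n}g(X_t)^2+(1+o(1))\sum_{t\le n}g'(X_t)^2.$$

Consider the two quadratic forms in $c$ on the right and the one in (25). When one $X_t$ moves by $h$, each of their matrix entries changes by at most $n^{o(1)}\min(1,|h|)$.

Put $X_t^0=\psi^{-1}(Z_t)$. If $R_n\le n^{1/2}$, then $\sum_{t\le n}|X_t-X_t^0|\le2(nR_n)^{1/2}\le2n^{3/4}$. Replacing $X$ by $X^0$ thus changes each entry by at most $n^{3/4+o(1)}$.

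Given $\theta$, the $X_t^0$ are independent with density $\phi(\psi)\psi'$. By McDiarmid's inequality [16], a function of $n$ independent variables with differences bounded by $\Delta$ deviates from its mean by $x$ with probability at most $2\exp(-2x^2/(n\Delta^2))$. Take $x=n^{3/4}$ and apply the Borel–Cantelli lemma. For large $k$ with $R_n\le n^{1/2}$, each of the three forms is then within $o(n)|c|^2$ of its conditional mean under $X^0$.

By (22), the first mean is $(1+o(1))n|c|^2$, and the second is at most $(1+o(1))n\sum J_\nu c_\nu^2$. The third is at least $(\kappa-o(1))(n-n')\operatorname{var}(g(X_1^0)|\theta)$. This variance is $(1+o(1))|c|^2$, because $g(X_1^0)$ vanishes with probability $1-o(1)$. Since $\min J_\nu\to\infty$, the claim follows.

**Step 3. Regret in one block.** Given $\mathcal H_n$, the difference $R_n-R_{n'}$ is a sum of squares of affine functions of $\vartheta$. On $\Omega_n$, by (25),

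$$R_n-R_{n'}\ge(1-\varepsilon)\kappa(n-n')|\vartheta-a|^2,$$

where $a$, the unconstrained minimizer of that sum, is $\mathcal H_n$-measurable.

On $\Omega_n$, apply Lemma 4 with $h_\nu=(1+\varepsilon)nJ_\nu$, $\delta=n^{-1/4}$ and $z=4n/\varepsilon$. By (23), its bound is

$$2\exp\Big(-(1+o(1))\frac{2\lambda_n}{\varepsilon(1+\varepsilon)}\Big).$$

The unconditional probability that $\vartheta$ is within $\delta$ of the boundary of the box is at most $n^{-1/4+o(1)}$. Since $1/(1+\varepsilon)-(1-2\varepsilon)>\varepsilon$, Markov's inequality gives, for large $n$,

$$P\big(\Omega_n,\ n|\vartheta-a|^2\le(1-2\varepsilon)\lambda_n\big)\le2(\log n)^{-2}+n^{-1/5}.$$

This is summable along $n=n_k$. Hence, almost surely for all large $k$,

$$R_{n_k}>n_k^{1/2}\qquad\text{or}\qquad R_{n_k}-R_{n_{k-1}}\ge(1-4\varepsilon)\varepsilon\kappa\lambda_{n_k}.$$

For large $N$, consider the $n_k$ in $[N^\varepsilon,N]$. There are at least $(1-\varepsilon)\varepsilon^{-1}\log N$ of them, and $\lambda_{n_k}\sim\lambda_N$ uniformly. If the first alternative holds for one of them, then $R_N>N^{\varepsilon/2}$. Otherwise we add up the increments. In both cases $R_N\ge(1-5\varepsilon)\kappa\Lambda_N$ for large $N$. Letting $\varepsilon\to0$ along a sequence and applying Fubini's theorem proves b). ■

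*Corollary:* Under (A1)–(A3), the regulator of Section III satisfies

$$\lim_{n\to\infty}\frac{R_n}{\log n\,\log\log n}=\kappa\sigma^2\quad\text{almost surely}.$$

*Proof:* The regulator uses only comparisons among $y^*,Y_1,Y_2,\ldots$. Its regret is therefore unchanged when $m$ is replaced by $m\circ\psi^{-1}$ with $\psi$ as in Theorem 3. Combine Theorems 2 and 3. ■

## VII. Final Remarks and Conclusion

The law has a simple reading. At a level $v$, the normal-score estimate has variance about $\Phi(v)(1-\Phi(v))/(n\phi^2(v))$. Averaging over the visited levels gives $(\log\log n)/n$, with the tails dominating. The predictor passes this error on with power gain $\kappa$, and summation over time adds the factor $\log n$. Theorem 3 shows that no probing strategy avoids this loss. Theorem 2 shows that stabilization, learning the linear part, and the dependence created by feedback add only terms of smaller order.

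For the white disturbance and stable plant of [8], we have $C=A$ and $\kappa=0$. The disturbance is then unpredictable, and under (A1)–(A3) our result says only that $R_n=o(\log n\log\log n)$. In every other case, including every unstable plant, $\kappa>0$.

The regulator establishes what is attainable, and is not a practical design. Equation (12) involves countably many players, the inputs are unconstrained, and the transient may be enormous. We prove no bound on the expected regret or for a finite horizon. Non-Gaussian noise, longer delays, non-minimum-phase plants and noise added after the nonlinearity are not covered.

## Appendix

*Lemma 1:* For every integer $\ell\ge2$ there are a number $\Gamma(\ell)$ and a deterministic procedure using only the gauge and comparisons of outputs with $y^*$. Started after time $t$, the procedure ends at $t'\le t+\Gamma(\ell)$ and returns a sign $\chi$ and a scale $H$ satisfying (9).

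Suppose, in addition, that $\ell\ge K_0$, that $\max_{1\le r\le s}|V_r|\le G_s$ for $t\le s\le t'$, and that $|Z_r|\le\ell G_t$ for $1\le r\le t'$. Then $\chi=\operatorname{sign}b$. The last $3\ell+1$ values of $V$ are within $H/\ell$ of $|b|Hw_1,\ldots,|b|Hw_{3\ell+1}$, and all earlier values at positive times are at most $H/\ell$ in modulus.

*Proof:* We choose $\delta\in(0,1/2)$ small and then $N>\ell^{3\ell+3}/\delta$ large, both depending only on $\ell$.

For each $1\le i\le3\ell$ and each $x\in\delta\mathbb Z$ with $|x|\le\ell^{i+2}+1$, in turn, apply the $i+1$ inputs $NG\cdot(1,0,\ldots,0,-x)$. Here $G$ is the gauge just before that experiment. Under the additional hypotheses, (6) with $M=\ell G$ shows that the first and the last responses are within $\ell^{3\ell+2}G$ of

$$NGb\qquad\text{and}\qquad NGb\,(k_i/b-x).$$

Since $|b|\ge1/\ell$, comparison with $y^*$ reveals the sign of $b$. It also reveals the sign of $k_i/b-x$ whenever $|k_i/b-x|\ge\delta$.

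Let $\chi$ be the sign of the very first response. Let $x_i$ be the largest $x$ whose last response has the sign $\chi$, or $0$ if there is none, and let $x_0=1$. As $|k_i/b|\le\ell^{i+2}$, we have $|x_i-k_i/b|\le2\delta$.

Solve the triangular system $\sum_{h=1}^ix_{i-h}z_h=\chi w_i$, $1\le i\le3\ell+1$. Then $|z_1|=1$, and $\sum|z_h|$ has a bound that depends on $\ell$ but not on $\delta$ or $N$. Put $H=NG$, with the current gauge $G$, and apply $Hz_1,\ldots,Hz_{3\ell+1}$. By (6), the $i$th response differs from $|b|Hw_i$ by at most

$$H\Big(2\delta\ell\sum|z_h|+\ell^{3\ell+2}/N\Big).$$

This is at most $H/\ell$ for suitable $\delta$ and $N$. Earlier values are at most $G\le H/\ell$.

Whatever the outputs are, the length of the procedure and the factor by which the gauge grows are bounded in terms of $\ell$. This defines $\Gamma(\ell)$ and gives (9). ■

In the next lemma, $\tau(x)=2\Phi(x)-1$. For each rational $\eta>0$, we fix a rational $\gamma(\eta)\in(0,\tau(\eta)/4]$.

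*Lemma 2:* With probability one, the following statements hold for all $n$ and all players simultaneously. In them, $t$ ranges over the regulation steps up to $n$ at which the player is active.

a) For a threshold rule with $r_t\ge\eta$ and $\gamma=\gamma(\eta)$,

$$\#\{t:|D_t|\ge4r_t\}\le K_\eta\Big(L+\#\{t:|\hat D_t-D_t|>\max(r_t,|D_t|/4)\}\Big).$$

b) For the linear rule, $\eta$ below an absolute constant, and $T=\{t:|D_t|<4\eta,\ |\hat D_t-D_t|\le\eta\}$,

$$\sum_{t\in T}D_t^2\le(1+\eta)\sum_{t\in T}(\hat D_t-D_t)^2+K\big(L+\#\{t\notin T\}\big).$$

*Proof:* We have $E[S_t|\mathcal F_{t-1}]=\tau(D_t)$. Hence

$$\sum_{\text{players}}2^{-L}\prod_{t\le n}\frac{1-s_tS_t}{1-s_t\tau(D_t)}$$

is a positive martingale, and is bounded in $n$ by some $e^\Xi$ with $\Xi<\infty$ almost surely. The total capital is at most $1$, so every player also satisfies $2^{-L}\prod_{t\le n}(1+s_tS_t)\le1$.

Multiply the two bounds for one player and take logarithms. Since $-\log(1-x)\ge x$ and $\log(1-s^2)\ge-2s^2$ for $|s|\le1/2$,

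$$\sum_{t\le n}\big(s_t\tau(D_t)-2s_t^2\big)\le2L+\Xi.\tag{26}$$

Every summand is at least $-1$.

For a), suppose $|\hat D_t-D_t|\le\max(r_t,|D_t|/4)$. If $s_t\ne0$, then $|\hat D_t|>2r_t$, so $|D_t|>r_t$ and $D_t$ has the sign of $s_t$. The summand is then at least $|s_t|(\tau(\eta)-2\gamma)\ge2\gamma|s_t|$. If $|D_t|\ge4r_t$, then $|\hat D_t|\ge3r_t$, and the summand is at least $2\gamma^2$. Now a) follows from (26).

For b), let $t\in T$. Then $s_t=\phi(0)\hat D_t/2$ and $\tau(D_t)=2\phi(0)D_t+O(|D_t|^3)$. The summand equals

$$\tfrac12\phi(0)^2\big(D_t^2-(\hat D_t-D_t)^2\big)+O(\eta^2D_t^2),$$

with an absolute implied constant. Thus b) also follows from (26). ■

*Lemma 3:* Let (14), (15) and (19) hold. Put $f_n(v)=\mu_n(m(v))-v$, and let $\|\cdot\|_1,\|\cdot\|_2$ be norms with respect to $\phi(v)dv$. Then, almost surely:

a) $|f_n(v)|\le(|v|-\sqrt{2\log n})_++o(1)$, uniformly in $v$.

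b) $f_n^2(v)\le K(\log n)/(n\phi(v))$ for $|v|\le1.1\sqrt{\log n}$ and large $n$.

c) For each sequence $n_k$ of Section III, as $N\to\infty$,

$$\sum_{k\le N}n_k\|f_{n_k}\|_2^2\le(1+o(1))N\log N,\qquad\sum_{k\le N}n_k\|f_{n_k}\|_1^2=o(N\log N).$$

*Proof:* Let $F_n$ and $\Phi_n$ be the empirical distribution functions of $V_1,\ldots,V_n$ and of $Z_1,\ldots,Z_n$. Put $\alpha_n=\sqrt n(\Phi_n-\Phi)$. Define $a_n$ by $\Phi(-a_n)=2u_n$. Then $a_n=\sqrt{2\log n}-o(1)$ and $\phi(a_n)\sim2a_nu_n$.

**Comparison with the noise.** Call $t\le n$ *quiet* if $|D_t|\le\sqrt{\log n}/200$. By (14) and (15), all but $O(\lambda_n^2)$ instants are quiet. Let $\bar D=n^{-1}\sum_{\text{quiet}}D_t$. By (19), $\bar D=O(n^{-0.325})$.

For $|v|\le2\sqrt{\log n}$ and $|x|\le\sqrt{\log n}/200$, we have $\phi(v-x)\le n^{0.01}\phi(v)$. Consider the sum over quiet $t$ of $1\{V_t\le v\}-1\{Z_t\le v\}$. By Taylor's formula and (19), the conditional means add up to

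$$\sum_{\text{quiet}}\big(\Phi(v-D_t)-\Phi(v)\big)=-n\bar D\phi(v)+O(n^{0.4}\phi(v)).$$

For large $n$, the conditional variances add up to at most $n^{0.01}\phi(v)(nR_n)^{1/2}\le n^{0.7}\phi(v)$.

Freedman's inequality [7] states that a martingale $M$ starting at zero, with increments bounded by $2$, satisfies

$$P(|M_n|\ge x,\ \langle M\rangle_n\le w)\le2\exp\big(-x^2/(2w+4x)\big).$$

Apply it, on a grid of mesh $1/n$, to the centered sum above, to $n(\Phi_n-\Phi)$, and to the increments of the latter between grid points. The increments of $\Phi_n$ are then $O((\log n)/n)$. By the Borel–Cantelli lemma and the monotonicity of $F_n$ and $\Phi_n$, uniformly for $|v|\le a_n$,

$$|\alpha_n(v)|\le K\sqrt{\Phi(-|v|)\log n},$$

$$\Delta_n(v):=F_n(v)-\Phi(v-\bar D)=\frac{\alpha_n(v)}{\sqrt n}+O\Big(n^{-0.6}\sqrt{\phi(v)}+\frac{\log n}n\Big).\tag{27}$$

**Inversion.** Since $nu_n/\log n\to\infty$, both $\Delta_n(v)$ and $F_n(v)-\Phi(v)$ are $o(\Phi(-|v|))$, uniformly for $|v|\le a_n$. The clipping in (10) is thus inactive there.

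The function $I(u)=\phi(\Phi^{-1}(u))$ is positive and concave, so $|I'(u)|\le I(u)/\min(u,1-u)$. The mean value theorem gives

$$\Phi^{-1}(F_n(v))=v-\bar D+(1+o(1))\Delta_n(v)/\phi(v).$$

The shift $\bar D$ cancels in (10), and

$$f_n(v)=(1+o(1))\frac{\Delta_n(v)}{\phi(v)}-(1+o(1))\frac{\Delta_n(0)}{\phi(0)},\qquad|v|\le a_n.\tag{28}$$

As $\Phi(-|v|)\le K\phi(v)$, this proves b), and also a) for $|v|\le a_n$.

For $v>a_n$, the clipped value of $F_n(v)$ lies in $[1-3u_n,1-u_n]$, so its normal score is $a_n+O(1/a_n)$. The left tail is symmetric, and $\Phi^{-1}(F_n(0))=O(n^{-0.3})$. Hence

$$|f_n(v)|\le|v|-a_n+K/a_n\quad\text{for }|v|>a_n,$$

which completes a).

**Integration.** The region $|v|>a_n$ contributes at most $Ku_n/a_n^2=O(\lambda_n^{1/2}/n)$ to $\|f_n\|_2^2$, and at most $Ku_n$ to $\|f_n\|_1$. Also $\int_{-a_n}^{a_n}dv/\phi(v)\le K/(a_n^2u_n)$. Put

$$Q_n=\int_{-a_n}^{a_n}\frac{\alpha_n^2(v)}{\phi(v)}\,dv.$$

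From (27) and (28),

$$\begin{aligned}\sqrt n\,\|f_n\|_2&\le(1+o(1))Q_n^{1/2}+K\big(|\alpha_n(0)|+\lambda_n^{1/4}\big),\\ \sqrt n\,\|f_n\|_1&\le K\Big(1+|\alpha_n(0)|+\int|\alpha_n(v)|\,dv\Big).\end{aligned}\tag{29}$$

By Mills' ratio,

$$EQ_n=\int_{-a_n}^{a_n}\frac{\Phi(1-\Phi)}{\phi}=2\log a_n+O(1)=\lambda_n+O(1).$$

To bound the variance, write $Q_n=n^{-1}\|\sum_{t\le n}T_t\|^2$, where $T_t(v)=(1\{Z_t\le v\}-\Phi(v))/\sqrt{\phi(v)}$ and the norm is that of $L^2[-a_n,a_n]$. The $T_t$ are independent and centered, so

$$\operatorname{var}Q_n\le\frac{E\|T_1\|^4}n+4\iint_{v<w}\frac{\Phi(v)^2(1-\Phi(w))^2}{\phi(v)\phi(w)}\,dv\,dw.$$

The double integral is finite, because integration over $v$ leaves $O((1+|w|)^{-3})$. With $z=\min(|Z_1|,a_n)$, we have $\|T_1\|^2\le K/((1+z)\phi(z))$. Hence $E\|T_1\|^4\le K/\phi(a_n)\le Kn$, and $\operatorname{var}Q_n=O(1)$.

Further, $E\alpha_n(v)^4\le4\Phi(-|v|)$. By Minkowski's inequality, the variables

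$$\zeta_k=|Q_{n_k}-EQ_{n_k}|+\alpha_{n_k}(0)^2+\Big(\int|\alpha_{n_k}(v)|\,dv\Big)^2$$

have bounded second moments. Thus $P(\sum_{k\le N}\zeta_k>\eta N\log N)=O((\log N)^{-2})$ for each $\eta>0$. This is summable along powers of two, so $\sum_{k\le N}\zeta_k=o(N\log N)$ almost surely. Since $\lambda_{n_k}=\log k+O(1)$, part c) follows from (29). ■

*Lemma 4:* Let $\vartheta$ have a smooth density $e^{-\Psi}$ on a box $\mathcal B$, and let $\nabla^2\Psi\le\operatorname{diag}(h_\nu)$ there, with $h_\nu>0$. Let $\mathcal B'$ consist of the points of $\mathcal B$ at distance at least $\delta$ from its boundary, and suppose $\sum1/h_\nu\le\delta^2/2$. Then, for every vector $a$ and every $z>0$,

$$E\big[e^{-z|\vartheta-a|^2/2}\,1\{\vartheta\in\mathcal B'\}\big]\le2\prod_\nu(1+z/h_\nu)^{-1/2}.$$

*Proof:* Let $\gamma_h$ be the normal density with mean $a$ and independent coordinates of variances $1/h_\nu$. Put $f=e^{-\Psi}/\gamma_h$ on $\mathcal B$, and $f=0$ outside. On $\mathcal B$, the function $\log f$ is convex, and hence so is $f$. The left side of the asserted inequality equals

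$$\prod_\nu(1+z/h_\nu)^{-1/2}\int_{\mathcal B'}f\,\gamma_{h+z}.$$

Let $\zeta$ be centered normal with independent coordinates of variances $1/h_\nu-1/(h_\nu+z)$. By Chebyshev's inequality, $P(|\zeta|<\delta)\ge1/2$. By convexity and symmetry, $f(x)\le2Ef(x+\zeta)$ for $x\in\mathcal B'$. Integrating against $\gamma_{h+z}$ gives $\int_{\mathcal B'}f\gamma_{h+z}\le2\int f\gamma_h=2$. ■
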